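\documentclass{llncs}
\usepackage{latexsym,amsmath}

\newcommand{\I}{{\cal I}}
\newcommand{\J}{{\cal J}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ev}[1]{[\![#1]\!]_{\cal J}}
\newcommand{\eqn}[1]{\langle #1 \rangle}
\newcommand{\err}{\mathit{error}}
\newcommand{\DROP}{\mathit{DROP}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\Case}[1]{\medskip\noindent{\em #1}\ }

\title{A Short Soundness Proof for Apt's Semantics of First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Apt's denotational semantics runs a first-order formula as a program
over an arbitrary interpretation. Its soundness theorem says that each
computed answer validates the formula and that, if no error arises,
the formula is equivalent to the disjunction of its answers. We obtain
both claims from one weakest precondition property, whose proof takes
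a few lines per connective.

The second claim is false as printed: a local variable can end up in
the domain of an answer, and then it has to be quantified as well. We
give a counterexample and prove the corrected theorem for all formulas
and all initial substitutions. Truth means truth of the universal
closure, and fresh variables are assumed to avoid the whole query, the
current state and the local variables in scope.
\end{abstract}

\section{Introduction}

\subsection*{Background}

Apt and Bezem \cite{AB99} proposed to execute first-order formulas as
programs that search for satisfying valuations. Apt \cite{Apt00} then
gave a denotational version of this proposal, in which variables can
also be bound to non-ground terms. A formula $\phi$ maps a substitution
$\theta$ to a set $\sem{\phi}(\theta)$ of substitutions, possibly
together with an {\em error\/} state. The main result of \cite{Apt00},
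the Soundness Theorem, has two parts:
\begin{enumerate}
\item[(i)] every substitution in $\sem{\phi}(\theta)$ validates $\phi$;
\item[(ii)] in the absence of errors, $\phi\theta$ is equivalent to the
disjunction of the computed answers, each written as an existentially
quantified system of equations.
\end{enumerate}
Part (ii) goes back to a result of Clark \cite{Cla78} on logic programs.

Apt proves both parts by a simultaneous induction, so the disjunction
of (ii) is rebuilt at every connective. For a conjunction this requires
multiplying out two disjunctions, renaming their quantified variables
and merging systems of equations.

Later Apt and Vermeulen \cite{AV02} added a constraint store, and
Vermeulen \cite{Ver03} added search. Their soundness theorems concern
these more general semantics, but state only the counterparts of (i)
and of the case of (ii) in which there are no answers. Each proof is a
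simultaneous induction that relies on a preservation lemma, proved by
another simultaneous induction. Vermeulen \cite{Ver04} also axiomatized
Apt's semantics; we did not have access to that article.

\subsection*{Formulas as Predicate Transformers}

Instead of describing the answers of a formula $\psi$, we ask when all
of them validate a given assertion $\chi$ that does not mention the
local variables. In the absence of errors this happens exactly when the
initial substitution validates $\psi \to \chi$. The reason is that the
clauses of the semantics match familiar laws:
\[
\begin{array}{rcl}
(\psi_1 \wedge \psi_2) \to \chi & \text{ is equivalent to } &
   \psi_1 \to (\psi_2 \to \chi), \\
(\psi_1 \vee \psi_2) \to \chi & \text{ is equivalent to } &
   (\psi_1 \to \chi) \wedge (\psi_2 \to \chi), \\
(\exists y\, \psi) \to \chi & \text{ is equivalent to } &
   \forall y\, (\psi \to \chi) \quad (y \text{ not free in } \chi), \\
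u = h \to \chi & \text{ is valid iff } &
   \chi\{u/h\} \text{ is valid} \quad (u \text{ not in } h).
\end{array}
\]
Parts (i) and (ii) follow by choosing two particular assertions $\chi$.

These ingredients are well known. Reasoning about a program through an
arbitrary postcondition is the method of Dijkstra \cite{Dij76}, and
$\psi \to \chi$ is the precondition of the test $\psi$ in dynamic logic
\cite{HKT00}. Van Eijck and de Vries \cite{EV92} applied Hoare-style
reasoning to formulas read as programs. The first three laws express
invertible left rules of the sequent calculus, and the fourth is a
special case of the equality rule of Girard \cite{Gir92} and
Schroeder-Heister \cite{SH93}. Our contribution is to use them to prove
Apt's theorem.

\subsection*{Rationale for This Paper}

Our aim is a proof that is short and complete. In the argument below the
disjunction of answers is formed only once, after the induction. No
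systems of equations are merged, no quantified variables in answers are
renamed, and no preservation lemma is needed. We use no result of
\cite{Apt00}, and we prove the facts about substitutions that we need.

One correction is unavoidable. In \cite{Apt00} the quantified variables
in (ii) are taken from the {\em range\/} of an answer, and in that form
(ii) is false (Example~\ref{exa:leak}). We quantify the variables of the
answer that are not free in $\phi\theta$. The printed form is recovered
if answers are first restricted to the free variables of $\phi\theta$,
as is customary in logic programming.

Section~\ref{sec:sem} recalls the semantics and fixes the meaning of
``fresh''. Section~\ref{sec:ans} describes the form of the computed
substitutions. The theorem is proved in Section~\ref{sec:sound}, and
Section~\ref{sec:concl} concludes.

\section{The Denotational Semantics}
\label{sec:sem}

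Fix a first-order language with equality and an interpretation $\I$ for
it, based on an algebra $\J$. We allow elements of the domain to occur as
constants in terms and formulas. Replacing each maximal ground subterm
of a term $t$ by its value yields the {\em $\J$-term\/} $\ev{t}$. This
changes neither the set of variables of $t$ nor its value under any
valuation.

A {\em $\J$-substitution}, from now on just a {\em substitution}, is a
finite set of bindings $\eta = \{x_1/h_1, \dots, x_n/h_n\}$, where the
$x_i$ are distinct variables and $h_i$ is a $\J$-term other than $x_i$.
The $x_i$ form its {\em domain\/} and the $h_i$ its {\em range}. A
variable {\em occurs\/} in $\eta$ if it occurs in either. We call $\eta$
{\em idempotent\/} if no $x_i$ occurs in any $h_j$, and we put
\[
\eqn{\eta} := x_1 = h_1 \wedge \dots \wedge x_n = h_n .
\]
The empty substitution is $\varepsilon$, and $\DROP_y(\eta)$ is $\eta$
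without its binding for $y$, if it has one. Substitutions are applied to
formulas so as to avoid capture. Composition is given by
$x(\theta\eta) := \ev{(x\theta)\eta}$. It is associative, and the
formulas $\chi(\theta\eta)$ and $(\chi\theta)\eta$ are equivalent in $\I$.

\begin{definition}[Apt \cite{Apt00}]
Let $\sigma$ be a substitution. For an equation put
\[
\sem{s=t}(\sigma) :=
\begin{cases}
\{\sigma\{s\sigma/\ev{t\sigma}\}\} &
  \text{if $s\sigma$ is a variable not occurring in $t\sigma$,} \\
\{\sigma\{t\sigma/\ev{s\sigma}\}\} &
  \text{if $t\sigma$ is a variable not occurring in $s\sigma$} \\
 & \text{and $s\sigma$ is not a variable,} \\
\{\sigma\} & \text{if $\ev{s\sigma}$ and $\ev{t\sigma}$ are identical,} \\
\emptyset & \text{if they are ground and different,} \\
\{\err\} & \text{otherwise.}
\end{cases}
\]
In the first two cases we call the equation {\em binding}. For any other
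atom $A$, the set $\sem{A}(\sigma)$ is $\{\sigma\}$ if $A\sigma$ is ground
and true, $\emptyset$ if it is ground and false, and $\{\err\}$ if it is
not ground. Further,
\begin{align*}
\sem{\psi_1 \wedge \psi_2}(\sigma) &:= \sem{\psi_2}(\sem{\psi_1}(\sigma)), \\
\sem{\psi_1 \vee \psi_2}(\sigma) &:=
   \sem{\psi_1}(\sigma) \cup \sem{\psi_2}(\sigma), \\
\sem{\neg\psi}(\sigma) &:=
\begin{cases}
\{\sigma\} & \text{if $\sem{\psi}(\sigma) = \emptyset$,} \\
\emptyset & \text{if $\sigma \in \sem{\psi}(\sigma)$,} \\
\{\err\} & \text{otherwise,}
\end{cases} \\
\sem{\exists x\, \psi}(\sigma) &:= \DROP_y(\sem{\psi\{x/y\}}(\sigma))
   \quad \text{for a fresh variable $y$.}
\end{align*}
Here $\sem{\psi}$ and $\DROP_y$ act on sets element by element, and both
pass $\err$ on unchanged.
\HB
\end{definition}

From now on fix a formula $\phi$, a substitution $\theta$, not
necessarily idempotent, and a computation of $\sem{\phi}(\theta)$.
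Unfolding the definition gives a finite tree of {\em calls\/}
$(\psi,\sigma)$ with root $(\phi,\theta)$. Each call has a finite
{\em outcome\/} $\sem{\psi}(\sigma)$. The children of a call are its
{\em subcalls}.

The word ``fresh'' is not defined in \cite{Apt00}. We require only that
the variable chosen at a call $(\exists x\,\psi,\sigma)$ does not occur
in $\phi$, $\theta$ or $\sigma$, and is not chosen at an ancestor of this
call. Always taking a variable not used before is one way to achieve this.

Call a formula $\chi$ {\em admissible\/} for a call if no free variable of
$\chi$ is chosen at this call or below it. For a call $(\psi,\sigma)$,
each free variable of $\psi\theta$ occurs in $\phi$ or $\theta$, or is
chosen at an ancestor. Hence
\begin{equation}
\psi\theta \text{ is admissible for the call } (\psi,\sigma).
\label{eq:adm}
\end{equation}

\begin{example}
\label{exa:leak}
Over the integers take $\phi := (\exists x\; z = x) \wedge z = 1$ and
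$\theta := \varepsilon$. With $y$ as the fresh variable, the first
conjunct yields $\{z/y\}$. The second conjunct then binds $y$, so
\[
\sem{\phi}(\varepsilon) = \{\{z/{\bf 1},\, y/{\bf 1}\}\}.
\]
The range of this answer contains no variables. So part (ii), as printed
in \cite{Apt00}, asserts that $\phi$ is equivalent to
$z = 1 \wedge y = 1$. This fails when $z$ is $1$ and $y$ is $0$. The
correct equivalent is $\exists y\,(z = 1 \wedge y = 1)$.
\HB
\end{example}

\section{Computed Answers}
\label{sec:ans}

To state part (ii) we have to write each computed substitution as
$\theta\eta$, where $\eta$ has the smallest possible domain. The next
lemma provides this $\eta$. Call a variable {\em visible\/} if it equals
$z\theta$ for some variable $z$. Call $\eta$ {\em normal\/} if it is
idempotent and every variable that forms a whole side of an equation in
$\eqn{\eta}$ is visible.

\begin{lemma}
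\label{lem:form}
Each substitution $\sigma$ that is the input of a call or belongs to its
outcome equals $\theta\eta$ for a normal $\eta$. Moreover,
\begin{enumerate}
\item[(a)] if $\sigma = \theta\gamma$, then $\eta \subseteq \gamma$;
\item[(b)] each variable occurring in $\eta$ occurs in $\theta$ or in $\sigma$.
\end{enumerate}
\end{lemma}

\Proof
Every such $\sigma$ arises from $\theta = \theta\varepsilon$ by steps of
two kinds, and both preserve the stated form.

A binding equation turns $\theta\eta$ into $\theta(\eta\{u/h\})$, where
$u = s\theta\eta$ and $h = \ev{t\theta\eta}$ for some terms $s,t$, and
$u$ does not occur in $h$. As $\eta$ is idempotent, neither $u$ nor any
variable of $h$ is in its domain. So $\eta\{u/h\}$ is idempotent. A
variable of the form $r\theta\eta$ is visible, because $r$ is then a
variable and $r\theta\eta$ is either $r\theta$ or a side of an equation
in $\eqn{\eta}$. This applies to $u$, and to $h$ if it is a variable.
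No other variable becomes a side, so $\eta\{u/h\}$ is normal.

The operation $\DROP_y$ turns $\theta\eta$ into $\theta\,\DROP_y(\eta)$,
since $y$ does not occur in $\theta$. Deleting a binding preserves
normality.

Now let $u/h \in \eta$. Then $u = z\theta$ for some variable $z$, and so
$h = z\sigma$. If $\sigma = \theta\gamma$, then $u\gamma = z\sigma = h$,
which proves (a). A variable $y$ that occurs in neither $\theta$ nor
$\sigma$ can occur in $z\theta$ or $z\sigma$ only if $z = y$. This would
give $u = y = h$, which is impossible. So (b) holds.
\HB
\medskip

By (a), $\eta$ is unique and is the factor with the smallest domain, the
one used in \cite{Apt00}. We call it the {\em increment\/} of $\sigma$.
The {\em answers\/} of a call are the increments of the substitutions in
its outcome. As the proof shows, the two kinds of steps change an
increment $\eta$ into $\eta\{u/h\}$ and $\DROP_y(\eta)$, respectively.

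\section{Soundness}
\label{sec:sound}

We write $\I \models \chi$ if $\chi$ is true in $\I$ under all valuations,
and $\I \models_\eta \chi$ for $\I \models \chi\eta$. This is how
$\models_\eta$ is used in the proof in \cite{Apt00} and how truth in a
state is defined in \cite{AV02}; see also Remark~\ref{rem:truth}.

\begin{note}
\label{not:eq}
If $\eta$ is idempotent, then $\I \models_\eta \chi$ iff
$\I \models \eqn{\eta} \to \chi$.
\end{note}

\Proof
Under a valuation satisfying $\eqn{\eta}$, the formulas $\chi$ and
$\chi\eta$ have the same truth value. This gives one direction. For the
other, apply $\eta$ to $\eqn{\eta} \to \chi$. Validity is preserved, and
by idempotence the premise becomes a conjunction of equations $h = h$.
\HB
\medskip

Both parts of the theorem will be read off from the following property.

\begin{lemma}
\label{lem:wp}
Let $(\psi,\theta\eta)$ be a call whose input has increment $\eta$, and
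let $\chi$ be admissible for it. Consider the statements
\begin{enumerate}
\item[(A)] $\I \models_\eta \psi\theta \to \chi$,
\item[(B)] $\I \models_\gamma \chi$ for every answer $\gamma$ of the call.
\end{enumerate}
Then (A) implies (B). If $\err \notin \sem{\psi}(\theta\eta)$, then (B)
implies (A).
\end{lemma}

\Proof
We use induction on the size of $\psi$. Note that $\chi$ is admissible
for all subcalls, and that for $\wedge$, $\vee$ and $\exists$ an error in
the outcome of a subcall reappears in the outcome of the call.

\Case{$\psi$ is a binding equation.}
The only answer is $\eta\{u/h\}$, where $u$ does not occur in $h$ and
$\psi\theta\eta$ is equivalent to $u = h$. So (A) says
$\I \models u = h \to \chi\eta$ and (B) says
$\I \models \chi\eta\{u/h\}$. These agree by Note~\ref{not:eq}.

\Case{$\psi$ is $\psi_1 \wedge \psi_2$.}
Statement (A) says
$\I \models_\eta \psi_1\theta \to (\psi_2\theta \to \chi)$, and
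$\psi_2\theta \to \chi$ is admissible by (\ref{eq:adm}). By the induction
hypothesis for $\psi_1$, (A) implies that
$\I \models_\gamma \psi_2\theta \to \chi$ for every answer $\gamma$ of
$(\psi_1,\theta\eta)$. By the hypothesis for the subcalls
$(\psi_2,\theta\gamma)$, this implies (B). In the absence of errors both
implications reverse.

\Case{$\psi$ is $\psi_1 \vee \psi_2$.}
Each of (A) and (B) holds for the call iff it holds for both subcalls.

\Case{$\psi$ is $\exists x\,\psi_1$.}
The chosen variable $y$ is not free in $\chi$. It does not occur in
$\theta$, nor, by Lemma~\ref{lem:form}(b), in $\eta$. So
$(\psi\theta \to \chi)\eta$ is equivalent to
$\forall y\,((\psi_1\{x/y\}\theta \to \chi)\eta)$, and (A) holds for the
call iff it holds for the subcall. The same is true of (B), because
$\gamma$ and $\DROP_y(\gamma)$ agree on the free variables of $\chi$.

\Case{$\psi$ is a negation or an atom that is not binding.}
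The outcome is $\{\err\}$, $\{\theta\eta\}$ or $\emptyset$. In the first
case (B) is vacuous and there is nothing to prove. We claim that
\begin{itemize}
\item if the outcome is $\{\theta\eta\}$, then
$\I \models_\eta \psi\theta$, so (A) and (B) both say $\I \models_\eta \chi$;
\item if the outcome is $\emptyset$, then
$\I \models_\eta \neg\psi\theta$, so (A) and (B) both hold.
\end{itemize}
For atoms this is immediate from the definition. Let $\psi$ be
$\neg\psi_1$. If the outcome is $\{\theta\eta\}$, then the subcall has
no answers and no error. So it satisfies (B) for the assertion
{\em falsum}, and (A) gives $\I \models_\eta \neg\psi_1\theta$. If the
outcome is $\emptyset$, then $\eta$ is an answer of the subcall. The
subcall satisfies (A) for the assertion $\psi_1\theta$, which is
admissible by (\ref{eq:adm}), and (B) gives $\I \models_\eta \psi_1\theta$.
\HB

\begin{theorem}[Soundness]
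\label{thm:sound}
Let $\I$ be an interpretation, $\phi$ a formula and $\theta$ a
substitution, and let fresh variables be chosen as in
Section~\ref{sec:sem}.
\begin{enumerate}
\item[(i)] $\I \models_\sigma \phi$ for every substitution
$\sigma \in \sem{\phi}(\theta)$.

\item[(ii)] Suppose that $\err \notin \sem{\phi}(\theta)$. Write
$\sem{\phi}(\theta) = \{\theta\eta_1, \dots, \theta\eta_k\}$, where each
$\eta_i$ has the smallest possible domain. Then
\[
\I \models \phi\theta \leftrightarrow
\bigvee_{i=1}^{k} \exists {\bf y}_i\, \eqn{\eta_i},
\]
where ${\bf y}_i$ lists the variables of $\eta_i$ that are not free in
$\phi\theta$.

\item[(iii)] The equivalence in (ii) also holds if each $\eta_i$ is first
restricted to the free variables of $\phi\theta$. All variables of
${\bf y}_i$ then appear in the range of $\eta_i$.
\end{enumerate}
\end{theorem}

\Proof
We apply Lemma~\ref{lem:wp} to the root call, where $\eta = \varepsilon$.

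\medskip\noindent
(i) Take $\chi := \phi\theta$, which is admissible by (\ref{eq:adm}).
Then (A) is trivial and (B) is the claim.

\medskip\noindent
(ii) By Lemma~\ref{lem:form}, the $\eta_i$ are the answers of the root
call and are idempotent. Take for $\chi$ the displayed disjunction. Its
free variables are free in $\phi\theta$, so it is admissible. We have
$\I \models \eqn{\eta_i} \to \chi$ for each $i$, which by
Note~\ref{not:eq} is (B). So (A) holds, that is,
$\I \models \phi\theta \to \chi$.

Conversely, (i) and Note~\ref{not:eq} give
$\I \models \eqn{\eta_i} \to \phi\theta$ for each $i$. No variable of
${\bf y}_i$ is free in $\phi\theta$, so $\I \models \chi \to \phi\theta$.

\medskip\noindent
(iii) If the restriction removes $v/h$ from $\eta_i$, then $v$ is in
${\bf y}_i$ and, by idempotence, occurs only once in $\eqn{\eta_i}$. So
deleting the equation $v = h$, and any quantifiers that become vacuous,
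yields an equivalent formula. The variables left in the domain are free
in $\phi\theta$, so those left in ${\bf y}_i$ appear in the range.
\HB
\medskip

For $k = 0$, part (ii) says that $\sem{\phi}(\theta) = \emptyset$ implies
$\I \models_\theta \neg\phi$. If the answers bind only free variables of
$\phi\theta$, then the restriction in (iii) changes nothing and we obtain
the statement of \cite{Apt00} word for word.

\begin{remark}
\label{rem:truth}
The clauses for atoms in the truth definition of \cite{Apt00} compare
$\J$-terms syntactically and let a relation hold only of ground
arguments. Taken literally for non-ground substitutions, they describe
the interpretation ${\cal T}$ whose elements are the $\J$-terms, in which
$f$ maps $h_1, \dots, h_n$ to $\ev{f(h_1, \dots, h_n)}$ and the relations
are those of $\I$. Our proof covers this reading too. It uses only
first-order logic with equality, the values of ground terms and the truth
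values of ground atoms. So Theorem~\ref{thm:sound} remains valid when
truth is taken in any interpretation that has $\I$ as a substructure,
and ${\cal T}$ is one of these.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:concl}

We proved Apt's Soundness Theorem, with its quantifier prefix corrected,
by showing that an error-free run of $\psi$ has $\psi \to \chi$ as its
weakest precondition for each admissible $\chi$. Letting $\chi$ vary makes
the conjunction, the hardest case of the original proof, a matter of
applying the induction hypothesis twice. Local variables that escape into
an answer need no tracking, since an admissible assertion does not
mention them.

It would be useful to know whether the same approach shortens the
soundness proofs for the semantics with a constraint store in \cite{AV02}
and \cite{Ver03}, and whether it yields a counterpart of part (ii) for
them.

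\end{document}
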